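# Nested Greedy Algorithms with Imprecise Oracles: Sharp Thresholds in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

A greedy algorithm often has to work with an imprecise oracle because the objects it selects are bundles, which another greedy algorithm assembles from smaller items. We determine what this nesting costs. Let $\rho_0=1$ and $\rho_{j+1}=1-e^{-\rho_j}$. If the bundles are the rooted subtrees of a forest of depth $d$, the optimal approximation parameter of a polynomial-time incremental oracle is $1/\rho_{d-1}$. For fixed $d$, it can be approached with a nearly linear number of queries.

We deduce sharp approximation thresholds for two classical generalizations of set cover with $k$ elements. Unless $P=NP$, the threshold is $(\ln k)/\rho_{d-1}$ for the group Steiner problem on trees of height $d$, and $(\ln k)/\rho_{\ell-2}$ for directed or undirected Steiner trees with $\ell$ hops. On trees of any height, our method gives a deterministic $O(\log n\log k)$-approximation for the group Steiner problem in nearly linear time. Finally, we show for arbitrary families of bundles that approximate incremental oracles are also necessary for the greedy guarantee.

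Keywords: *Submodular maximization, greedy algorithm, approximate incremental oracle, group Steiner tree, approximation threshold*

## 1. Introduction.

Münch and Raach analyze the greedy algorithm for submodular knapsack problems when each step finds the best relative marginal gain only up to a factor $\alpha$. Their Theorem 3 states that a greedy solution of weight $B$ attains a fraction $1-e^{-B/(\alpha D)}$ of the optimum for capacity $D$. The oracle is taken as given.

In many applications, the oracle must solve a problem of the same kind again. A greedy step opens a facility and chooses what to install there, or it buys a link and chooses a network behind it. Imprecision then accumulates from level to level, and the running times of the levels multiply. We ask how much of either loss is unavoidable.

**Definition 1.** *Let $I$ be a set of $n$ **items** with positive integer **weights** $w_i$. Let $f\colon 2^I\to\mathbb R_{\ge0}$ be normalized, monotone increasing and submodular. We write $w(X)=\sum_{i\in X}w_i$ and $f(S|R)=f(S\cup R)-f(R)$.*

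*The items are the nodes of a rooted forest. Its **depth** $d$ is the largest number of items on a path from a root to a leaf. The set $I_v$ consists of $v$ and its descendants. A set is **closed** if it contains all ancestors of its members. A **bundle at $v$** is the empty set or the node set of a subtree rooted at $v$. A **bundle** is a bundle at a root.*

Unless $f$ is given explicitly, it is accessed by value queries. Arithmetic on the answers, including exponentiation, is exact and has unit cost.

**Definition 2.** *An **$\alpha$-approximate incremental oracle** receives $R\subseteq I$ and returns a nonempty bundle $S$ with*

$$\frac{f(S|R)}{w(S)}\ge\frac1\alpha\,\frac{f(O|R)}{w(O)}\quad\text{for all nonempty bundles }O.$$

Such oracles drive the greedy algorithms for the following two problems.

**Definition 3.** *The **knapsack problem** with capacity $D$ is to maximize $f(X)$ over closed sets $X$ with $w(X)\le D$. If $f$ is integer-valued and $k=f(I)\ge1$, the **covering problem** is to minimize $w(X)$ over closed sets $X$ with $f(X)=k$.*

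For $d=1$, these are the usual submodular knapsack and covering problems. Now suppose that $f(X)$ counts how many of $k$ given nonempty groups of items meet $X$. Add a common root above the forest, and place $w_i$ on the edge above $i$. The covering problem becomes the rooted **group Steiner problem** on a tree of height $d$.

**Definition 4.** *In the **$\ell$-hop Steiner tree problem**, we are given a directed or undirected graph with nonnegative integer edge weights, a root and $k$ terminals. We seek a lightest edge set that contains a path of at most $\ell$ edges from the root to each terminal.*

### 1.1. Results.

Define

$$\rho_0=1,\qquad \rho_{j+1}=1-e^{-\rho_j}.$$

Thus $\rho_j$ is the probability that a branching process with Poisson offspring of mean one reaches generation $j$. For $j=0,1,2,3$, the values of $1/\rho_j$ are $1$, $1.581\ldots$, $2.134\ldots$ and $2.673\ldots$. Since $\frac1x+\frac12\le\frac1{1-e^{-x}}\le\frac1x+\frac12+O(x)$, we have

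$$1+\frac j2\le\frac1{\rho_j}\le\frac j2+O(\log(j+2)).\tag{1}$$

Our main result is the following, for all fixed $d\ge1$ and $\ell\ge2$.

| Problem | Threshold | Algorithm | Lower bound |
|---|---|---|---|
| Incremental oracle, depth $d$ | $1/\rho_{d-1}$ | Theorem 3 | Theorem 7 |
| Group Steiner problem, height $d$ | $(\ln k)/\rho_{d-1}$ | Corollary 1 | Theorem 6 |
| $\ell$-hop Steiner tree | $(\ln k)/\rho_{\ell-2}$ | Corollary 2 | Theorem 6 |

In each row, the leading constant can be approached arbitrarily closely in polynomial time, and it cannot be improved. The first lower bound is unconditional, and the others assume $P\ne NP$. For polynomially bounded weights, the first row needs only a nearly linear number of queries, and the second only nearly linear time.

For forests of arbitrary depth, we obtain an oracle with parameter $(1+\varepsilon)\log_2(n+1)$ from logarithmically many depth-first traversals. This yields polylogarithmic approximations for the group Steiner problem in nearly linear time, both on trees and in general undirected graphs.

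Lastly, Theorem 8 is a converse to the theorem of Münch and Raach. For any family of bundles, an efficient algorithm that achieves their guarantee on disjoint copies of the family yields an efficient $(1+\varepsilon)\alpha$-approximate incremental oracle.

### 1.2. Related work.

For $d=1$, the greedy algorithm approximates the covering problem within $H_k=\sum_{j=1}^k1/j\le1+\ln k$ (Wolsey 1982). The leading constant is optimal (Feige 1998; Dinur and Steurer 2014).

For trees of height $d$, Garg et al. (2000) round a linear program to obtain an $O(d\log k)$-approximation for the group Steiner problem. On arbitrary trees, they obtain $O(\log n\log k)$. For fixed $\ell$, recursive greedy algorithms approximate $\ell$-hop Steiner trees within $O(\ell\log k)$ (Kortsarz and Peleg 1999; Charikar et al. 1999). Halperin and Krauthgamer (2003) rule out a factor $\log^{2-\varepsilon}k$ on trees, unless NP has quasi-polynomial Las Vegas algorithms. To our knowledge, the optimal leading constants were unknown for all $d\ge2$ and $\ell\ge3$.

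Chekuri et al. (2006) and Călinescu and Zelikovsky (2005) gave greedy $O(\log^{1+\varepsilon}n\log k)$-approximations on trees. Improving on Rohwedder (2026), Belgi and Nutov (2026) recently obtained a polynomial-time $O(\log n)$-approximation for submodular orienteering. They also obtain the factor $O(\log\min\{n,k\}\log k)$ for the group Steiner problem in general graphs. Their first result implies a polynomial-time oracle with $\alpha=O(\log n)$. At unbounded depth, our contribution is therefore the running time and the explicit constant.

Cellinese et al. (2018) use approximate oracles for the knapsack problem of depth two. Rubinstein et al. (2015) showed that this problem is hard to approximate beyond $\rho_2$.

We build on several known ideas:

- The loss of one unit in $\alpha$ per level appears in Chekuri and Pál (2005) and Goundan and Schulz (2007).
- Weighing gain against cost with a distorted multiplier appears in Feldman (2021), Harshaw et al. (2019) and Nikolakaki et al. (2021).
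- Descending thresholds are used by Badanidiyuru and Vondrák (2014).
- Recursive compositions of covering instances are used by Halperin and Krauthgamer (2003) and Krishnaswamy and Sviridenko (2012).
- Our query lower bounds hide a set in a symmetric function, following Mirrokni et al. (2008).

## 2. A priced oracle for nested items.

Definition 2 is inconvenient for recursion, since assembling one bundle may take many calls at the next level. We use a different guarantee, which can be passed upward with a constant number of calls per child.

**Definition 5.** *An **$\alpha$-priced oracle at $v$** receives $R\subseteq I$ and a **price** $\lambda>0$. It returns a bundle $S$ at $v$ such that every bundle $O$ at $v$ satisfies*

$$\alpha f(S|R)-\lambda w(S)\ge f(O|R)-\lambda w(O),\tag{2}$$

$$f(O|R\cup S)\le\lambda w(O).\tag{3}$$

Taking $O=\emptyset$ shows that the left-hand side of (2) is nonnegative. An $\alpha$-priced oracle is also $\alpha'$-priced for every $\alpha'\ge\alpha$.

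Fix a number $T\ge1$ of passes. We assign parameters from the leaves upward. A leaf has $\alpha_v=1$. For any other item $v$, let $a$ be the largest value of $\alpha_u$ among its children.

- If $T=1$, set $\mu_{v,1}=1$. Set $\alpha_v=a$ if exactly one child attains $a$, and $\alpha_v=a+1$ otherwise. This is the Strahler number of $v$.
- If $T\ge2$, let $\kappa=1+\frac1{aT}$ and set

$$\alpha_v=\frac1{1-\kappa^{-T}},\qquad \mu_{v,t}=\frac{\alpha_v}{a}\,\kappa^{t-1-T}\quad(1\le t\le T).$$

**Algorithm 1:** Select$(v,R,\lambda)$

```
Input: An item v, a set R of items and a price λ > 0.
Output: A bundle at v.
1  S ← {v}
2  if v is not a leaf then
3      for t = 1, ..., T do
4          for each child u of v, in nondecreasing order of α_u, do
5              S ← S ∪ Select(u, R ∪ S, λ / μ_{v,t})
6  if α_v · f(S|R) > λ · w(S) then return S else return ∅
```

The algorithm thus buys $v$ tentatively and lets its children make their choices. It undoes all of them if the result does not pay for itself.

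**Theorem 1.** *Algorithm 1 is an $\alpha_v$-priced oracle at $v$.*

*Proof.* We use the following consequence of monotonicity and submodularity. If $O\subseteq A\cup O_1\cup\dots\cup O_p$, then every set $Y$ satisfies

$$\sum_{j=1}^pf(O_j|A\cup Y)\ge f(O|A\cup Y)\ge f(O|A)-f(Y|A).\tag{4}$$

We proceed by induction from the leaves. Let $S$ be the set tested in Line 6. We first show that $S$ satisfies (2), with $\alpha=\alpha_v$, for every *nonempty* bundle $O$ at $v$. For a leaf, this holds with equality.

Otherwise, put $R'=R\cup\{v\}$, $V=f(O|R')$, and $O_u=O\cap I_u$ for each child $u$. Let $c$ be the sum of the weights of the bundles returned in Line 5. We have $w(S)\le w_v+c$ and $\alpha_v\ge1$, and both $S$ and $O$ contain $v$. It therefore suffices to prove

$$\alpha_vf(S|R')-\lambda c\ge V-\lambda w(O\setminus\{v\}).\tag{5}$$

*Case $T=1$.* Let $u_1,\dots,u_p$ be the children in the order of Line 4. Let $g_j$ be the increase of $f(R\cup S)$ caused by the call at $u_j$. We sum (2) over these calls, comparing with $O_{u_j}$.

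The set passed to each call is contained in the set passed to the last call. Hence, by submodularity and (4),

$$\sum_{j=1}^p\alpha_{u_j}g_j-\lambda c\ge V-\sum_{j=1}^{p-1}g_j-\lambda w(O\setminus\{v\}).$$

The gain of the last child is not subtracted on the right. Since $\alpha_v\ge\alpha_{u_p}$ and $\alpha_v\ge\alpha_{u_j}+1$ for $j<p$, Inequality (5) follows.

*Case $T\ge2$.* Write $\mu_t=\mu_{v,t}$. Summing a geometric series gives

$$\frac1T\sum_{s=t}^T\mu_s=\alpha_v(1-\kappa^{t-1-T})=\alpha_v-a\mu_t.\tag{6}$$

For $t=1$, this shows that the multipliers have average one.

Let $g_t$ be the increase of $f(R\cup S)$ in pass $t$, and let $c_t$ be the total weight returned in that pass. Put $\pi_t=a\mu_tg_t-\lambda c_t$. All recursive calls are $a$-priced oracles. We sum (2) over the calls of pass $t$ and multiply by $\mu_t$. Comparing with empty bundles gives $\pi_t\ge0$. Comparing with the bundles $O_u$ and using (4) gives

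$$\pi_t\ge\mu_t\Big(V-\sum_{s\le t}g_s\Big)-\lambda w(O\setminus\{v\}).$$

By (6), it follows that

$$\sum_t\pi_t\ge\frac1T\sum_t\pi_t\ge V-\sum_t(\alpha_v-a\mu_t)g_t-\lambda w(O\setminus\{v\}).$$

Since $\sum_tg_t=f(S|R')$ and $\sum_tc_t=c$, this is (5).

Line 6 returns whichever of $S$ and $\emptyset$ gives the larger left-hand side in (2). Thus the output satisfies (2) for all bundles $O$ at $v$.

It remains to prove (3). If the output is empty, (3) follows from (2). If the output is $S$ and $v$ is a leaf, then $f(O|R\cup S)=0$. Otherwise, we use $v\in S$ and apply (3) to the calls of the last pass:

$$f(O|R\cup S)\le\sum_uf(O_u|R\cup S)\le\frac{\lambda}{\mu_{v,T}}\sum_uw(O_u).$$

The multipliers are nondecreasing in $t$ and have average one, so $\mu_{v,T}\ge1$. $\square$

Next, we bound the parameters.

**Theorem 2.** *Every item $v$ satisfies $\alpha_v\le(1+1/T)/\rho_{d-1}$. If $T=1$, then also $\alpha_v\le\log_2(n+1)$. Calling Algorithm 1 once at every root takes at most $2nT^{d-1}$ queries.*

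*Proof.* Put $\gamma=T/(T+1)$. We show by induction that $1/\alpha_v\ge\gamma\rho_j$ if $v$ has height at most $j$, where leaves have height zero. This is clear for leaves. For any other item, both definitions of $\alpha_v$ give $1/\alpha_v\ge1-(1+\frac1{aT})^{-T}$. Since $1/a\ge\gamma\rho_{j-1}$, we obtain

$$\frac1{\alpha_v}\ge1-\Big(1+\frac{\rho_{j-1}}{T+1}\Big)^{-T}=\gamma\int_0^{\rho_{j-1}}\Big(1+\frac x{T+1}\Big)^{-(T+1)}dx\ge\gamma\int_0^{\rho_{j-1}}e^{-x}\,dx=\gamma\rho_j.$$

For $T=1$, the parameter increases only when two children attain the maximum. Hence $|I_v|\ge2^{\alpha_v}-1$ by induction.

Finally, each item is called at most $T^{d-1}$ times, and Line 6 makes two queries. $\square$

## 3. A greedy algorithm with priced oracles.

We now call the priced oracles at decreasing prices. We assume that $M=\max_if(\{i\})>0$.

**Algorithm 2:**

```
Input: A number δ in (0,1] and a final price λ_min in (0,M].
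Output: A sequence of bundles and their union R.
1  R ← ∅;  λ ← M
2  while λ ≥ λ_min do
3      λ ← λ / (1 + δ)
4      for each root r do
5          S ← Select(r, R, λ)
6          if S ≠ ∅ then append S to the sequence and set R ← R ∪ S
```

The next lemma shows that Algorithm 2 is a run of the greedy algorithm with an approximate incremental oracle, although one round may perform many greedy steps.

**Lemma 1.** *Let $\alpha=(1+\delta)\max_v\alpha_v$, and let $O$ be a nonempty closed set. After the round with price $\lambda$, we have $f(O|R)\le\lambda w(O)$. Whenever a bundle $S$ is appended, the current set $R$ satisfies*

$$\frac{f(S|R)}{w(S)}\ge\frac1\alpha\,\frac{f(O|R)}{w(O)}.\tag{7}$$

*Proof.* The set $O$ is a disjoint union of bundles at the roots. The first claim follows by summing (3) and using submodularity. It also holds initially, since $f(O)\le M|O|\le Mw(O)$.

Consequently, $f(O|R)\le(1+\delta)\lambda w(O)$ throughout the round with price $\lambda$. A bundle appended at root $r$ satisfies $f(S|R)>\lambda w(S)/\alpha_r$. Together, these give (7). $\square$

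Inequality (7) is all that the proof of Theorem 3 of Münch and Raach requires. Thus a prefix of total weight $B$ attains a fraction $1-e^{-B/(\alpha D)}$ of the knapsack optimum for capacity $D\ge B$. For oracles and covering, we obtain the following.

**Theorem 3.** *Let $0<\varepsilon\le1$, and let $(\alpha,Q)$ be either*

$$\big((1+\varepsilon)\log_2(n+1),\ n/\varepsilon\big)\qquad\text{or}\qquad\big((1+\varepsilon)/\rho_{d-1},\ \lceil3/\varepsilon\rceil^dn\big).$$

*(a) There is a deterministic $\alpha$-approximate incremental oracle that uses $O(Q\log(2w(I)))$ queries.*

*(b) The covering problem has a deterministic $\alpha H_k$-approximation that uses $O(Q\log(2kw(I)))$ queries.*

*For fixed $\varepsilon$, both guarantees with $\alpha=(1+\varepsilon)/\rho_{d-1}$ are attainable in polynomial time even if $d$ is part of the input.*

*Proof.* Use $T=1$ and $\delta=\varepsilon$ for the first pair. Use $T=\lceil3/\varepsilon\rceil$ and $\delta=\varepsilon/3$ for the second. By Theorem 2 and Lemma 1, Inequality (7) holds with the stated $\alpha$. Algorithm 2 performs $O(\delta^{-1}\log(2M/\lambda_{\min}))$ rounds, which gives the query bounds below.

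(a) Given a set $R_0$, replace $f$ by $f(\cdot|R_0)$. If this function is zero, any nonempty bundle is a correct answer. Otherwise, run Algorithm 2 with $\lambda_{\min}=M/w(I)$ and return the first bundle. Such a bundle exists, since Lemma 1 would otherwise give $f(I)<M$.

(b) Run Algorithm 2 with $\lambda_{\min}=1/w(I)$, noting that $M\le k$. At the end, $f(I|R)<1$, so $f(R)=k$. Let $O$ be an optimal cover, let $S_1,S_2,\dots$ be the appended bundles, and put $k_j=k-f(S_1\cup\dots\cup S_j)$. By (7),

$$w(S_j)\le\alpha w(O)\frac{k_{j-1}-k_j}{k_{j-1}}\le\alpha w(O)\,(H_{k_{j-1}}-H_{k_j}).$$

Summing gives $w(R)\le\alpha H_kw(O)$.

For the last statement, suppose first that $d\ge2\log_2(n+1)$. Then (1) gives $\log_2(n+1)\le1/\rho_{d-1}$, and we use the first pair. Otherwise, $T^d\le(n+1)^{2\log_2T}$. The number of calls and the encoding lengths of the parameters are then polynomial. $\square$

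We apply this theorem to Steiner problems.

**Corollary 1.** *Consider rooted group Steiner instances with polynomially bounded positive integer weights. Let $N$ be the number of vertices and edges plus the total size of the groups.*

*(a) On trees of fixed height $d$, the factor $(1+\varepsilon)H_k/\rho_{d-1}$ is attainable deterministically in time $O(N\log N)$, for every fixed $\varepsilon>0$.*

*(b) On arbitrary trees, the factor $2\log_2(n+1)H_k$ is attainable deterministically in time $O(N\log N)$.*

*(c) In undirected graphs with $n$ vertices, the expected factor $O(H_k\log^2n)$ is attainable in expected time $N\log^{O(1)}N$.*

*Proof.* Keep the tentatively selected items on a stack. For each group, count the entries that belong to it. A call at $v$ pushes $v$, and a rejection pops everything pushed since that call began.

Pushing or popping $v$ takes time proportional to one plus the number of groups containing $v$. Running totals give $f(S|R)$, and for $T=1$ they also give $w(S)$. For fixed $d$ and $T$, removing repetitions when computing $w(S)$ costs a constant factor. Each round therefore takes time $O(N)$, which proves (a) and (b).

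For (c), sample a tree whose leaves are the vertices, whose distances dominate those of the graph, and whose expected stretch is $O(\log n)$ (Fakcharoenphol et al. 2004). This is possible in nearly linear expected time (Mendel and Schwob 2009). Root the tree at the given root vertex and apply (b).

An Euler tour of the solution shows that its graph vertices can be connected in the graph with at most twice its weight. We connect them by the nearly linear time $2$-approximation for Steiner trees of Mehlhorn (1988). $\square$

**Corollary 2.** *For fixed $\ell\ge2$ and $\varepsilon>0$, the $\ell$-hop Steiner tree problem has a polynomial-time $(1+\varepsilon)H_k/\rho_{\ell-2}$-approximation.*

*Proof.* Replace undirected edges by pairs of arcs. Remove loops, and keep only the lightest of any parallel arcs. Instances with optimum zero are easy to recognize. Otherwise, multiplying all weights by a sufficiently large polynomial and adding one makes them positive at an arbitrarily small loss. We may assume that the root is not a terminal.

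Let the items be the walks from the root with between $1$ and $\ell$ arcs, ordered by extension. An item has the weight of its last arc. Let $f(X)$ count the terminals at which some walk in $X$ ends. Every cover gives a Steiner solution of at most the same weight. Conversely, a breadth-first tree of an optimal Steiner solution gives a cover of at most the optimal weight.

Let $v$ be a walk with $\ell-1$ arcs. The walks in $I_v$ have distinct endpoints, so $f(\cdot|R)$ is additive on $I_v$. Take $v$ together with all children $u$ satisfying $f(\{u\}|R)>\lambda w_u$. Return this set $S$ if $f(S|R)>\lambda w(S)$, and return $\emptyset$ otherwise. This is a $1$-priced oracle at $v$.

The inductions in Theorems 1 and 2 use only (2) and (3) for the children. They can therefore start at these items in place of the leaves. The roots then have parameter at most $(1+1/T)/\rho_{\ell-2}$, and the proof of Theorem 3(b) applies. $\square$

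## 4. Optimality of the nested greedy algorithm.

Both lower bounds in this section use the same weights. They are chosen so that neither underspending nor overspending below an item improves the relative gain.

**Definition 6.** *Fix integers $h\ge0$ and $K\ge1$, and a number $\delta>0$. For $1\le j\le h$, let*

$$W_0=\Big\lceil\frac{2(h+1)}\delta\Big\rceil,\qquad q_j=\frac{\rho_{j-1}}{e^{\rho_{j-1}}-1}\in(0,1),\qquad W_j=\frac{KW_{j-1}}{q_j}.$$

*A complete tree of height $h$ is **calibrated** if its leaves have weight $W_0$, and its items of height $j\ge1$ have an integer weight between $(1-q_j)W_j$ and $(1-q_j)W_j+2$. A bundle is **$K$-ary** if it contains the root and exactly $K$ children of each of its members of positive height.*

We have $W_j=(1-q_j)W_j+KW_{j-1}$ and $W_h\ge K^hW_0$. Hence a $K$-ary bundle has weight at most

$$W_h+2(h+1)K^h\le(1+\delta)W_h.\tag{8}$$

**Lemma 2.** *Let $X$ be a closed set in a calibrated tree, and let $\theta\ge0$. Suppose that the numbers $g_v\in[0,1]$ vanish outside $X$, and that every inner item satisfies*

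$$g_v\le1-\exp\Big(-\frac1K\sum_{u\text{ child of }v}g_u\Big)+\theta.\tag{9}$$

*Then every item $v$ of height $j$ satisfies*

$$g_v\le(1+\eta_j)\,\rho_j\,\frac{w(X\cap I_v)}{W_j},\qquad\text{where }\ \eta_j=\sum_{i=1}^j\frac\theta{\rho_i(1-q_i)}.$$

*Proof.* The claim is clear for leaves and for $v\notin X$. Otherwise, put $z=w((X\cap I_v)\setminus\{v\})/(KW_{j-1})$. Then

$$\frac{w(X\cap I_v)}{W_j}\ge1-q_j+q_jz.$$

The concave function $z\mapsto1-e^{-\rho_{j-1}z}$ has value $\rho_j$ and derivative $\rho_jq_j$ at $z=1$. It is thus at most $\rho_j(1-q_j+q_jz)$. By induction and concavity,

$$g_v\le1-e^{-(1+\eta_{j-1})\rho_{j-1}z}+\theta\le(1+\eta_{j-1})\rho_j(1-q_j+q_jz)+\theta.$$

The claim follows from $\theta=(\eta_j-\eta_{j-1})\rho_j(1-q_j)$. $\square$

We recall two hardness results in their gap form.

**Theorem 4.** *(Feige 1998; Ezra et al. 2024, Proposition 3.2) Let $0<\delta<1/e$. In polynomial time, a 3-CNF formula can be mapped to a set system $\mathcal C$ on a universe $U$ and an integer $K$ with the following properties. If the formula is satisfiable, then $K$ members of $\mathcal C$ cover $U$. Otherwise, for every $s$, any $s$ members cover at most $(1-e^{-s/K}+\delta)|U|$ elements.*

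The cited proposition covers $s/K$ up to any fixed constant. This suffices, because the bound is trivial for $s/K\ge\ln(1/\delta)$.

**Theorem 5.** *(Dinur and Steurer 2014; Moshkovitz 2015) Let $\delta>0$. In polynomial time, a 3-CNF formula $\varphi$ can be mapped to a set system $\mathcal D$ covering a universe $V$, with $|V|\ge|\varphi|$, and an integer $L$ with the following properties. If $\varphi$ is satisfiable, then $L$ members of $\mathcal D$ cover $V$. Otherwise, every cover has at least $(1-\delta)L\ln|V|$ members.*

We use Theorem 5 at the roots and Theorem 4 at every lower level.

**Theorem 6.** *Fix $d\ge1$, $\ell\ge2$ and $\varepsilon>0$. It is NP-hard to approximate the group Steiner problem on trees of height $d$ within $(1-\varepsilon)(\ln k)/\rho_{d-1}$. It is NP-hard to approximate the $\ell$-hop Steiner tree problem, directed or undirected, within $(1-\varepsilon)(\ln k)/\rho_{\ell-2}$.*

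*Proof.* Put $h=d-1$, and let $\delta$ be small. Apply Theorem 4 to a formula $\varphi$. We may assume that $\mathcal C$ covers $U$, since otherwise $\varphi$ is unsatisfiable. Pad $\varphi$ to length at least $|U|^{h/\delta}$, and apply Theorem 5 to the padded formula.

For each $A\in\mathcal D$, take a calibrated tree of height $h$ in which the children of every inner item are indexed by $\mathcal C$. There is one group for each point of $V\times U^h$. The leaf $(A,C_1,\dots,C_h)$ belongs to the groups indexed by $A\times C_1\times\dots\times C_h$, and inner items belong to no group. The construction takes polynomial time, and

$$\ln k=\ln|V|+h\ln|U|\le(1+\delta)\ln|V|.$$

Suppose that $\varphi$ is satisfiable. Choose $L$ roots whose sets cover $V$. Below every chosen inner item, choose $K$ children whose sets cover $U$. This meets all groups, and by (8) its weight is at most $(1+\delta)LW_h$.

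Now suppose that $\varphi$ is unsatisfiable, and let $X$ be a closed set meeting all groups. For $v=(A,C_1,\dots,C_j)$, let $Y_v\subseteq U^{h-j}$ be the union of the sets $C_{j+1}\times\dots\times C_h$ over the leaves in $X\cap I_v$. Put $g_v=|Y_v|/|U|^{h-j}$. For a leaf, $g_v$ is the indicator of $v\in X$.

Consider an inner item $v$. For $y\in U^{h-j-1}$, let $s_y$ be the number of children $u$ with $y\in Y_u$. By Theorem 4, the set $Y_v$ contains at most a fraction $1-e^{-s_y/K}+\delta$ of $U\times\{y\}$. The average of $s_y$ is $\sum_ug_u$. Jensen's inequality therefore gives (9) with $\theta=\delta$.

For each $y\in U^h$, the roots $A$ with $y\in Y_A$ form a cover of $V$. Averaging over $y$ and applying Lemma 2 gives

$$(1-\delta)L\ln|V|\le\sum_{A\in\mathcal D}g_A\le(1+\eta_h)\rho_h\frac{w(X)}{W_h}.$$

The ratio between the two cases is thus at least

$$\frac{1-\delta}{(1+\delta)^2(1+\eta_h)}\cdot\frac{\ln k}{\rho_h}.$$

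The quotient $\eta_h/\delta$ depends only on $h$, so the first claim follows for small $\delta$.

For the second claim, take $d=\ell-1$. Add a terminal for each group, and join the leaves of that group to it by edges of weight zero. In the directed case, orient all edges away from the root. Every terminal is exactly $\ell$ edges from the root. Admissible paths must therefore descend through the levels in order, and the optimum is unchanged. $\square$

For the unconditional bounds, we need a function that hides a good choice of children. Fix $0<\delta\le1/2$ and $K\ge1$, and put $m=\lceil2K\delta^{-1}\ln(1/\delta)\rceil$. Let

$$\psi(y)=\begin{cases}e^{-y},&0\le y\le\delta,\\ e^{-\delta}(1+\delta-y),&\delta\le y\le1.\end{cases}$$

For $x\in[0,1]^m$ and a $K$-element set $P\subseteq\{1,\dots,m\}$, write $z=\frac1K\sum_{i=1}^mx_i$ and $y=\frac1K\sum_{i\in P}x_i$. Define

$$G(x)=\min\{1-\delta,\ 1-e^{-z}\},\qquad G_P(x)=\min\{1-\delta,\ 1-e^{-(z-y)}\psi(y)\}.$$

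**Lemma 3.** *(a) Substituting normalized, monotone increasing, submodular functions with values in $[0,1]$ into $G$ or $G_P$ gives another such function.*

*(b) We have $G_P(x)\ge y-\delta$.*

*(c) For fixed $x$ and uniformly random $P$, we have $\Pr[G_P(x)\ne G(x)]\le e^{-\delta^2K/2}$.*

*Proof.* (a) The function $F=1-e^{-(z-y)}\psi(y)$ is continuously differentiable and vanishes at zero. Its partial derivatives are $e^{-(z-y)}\psi(y)/K$ outside $P$ and $-e^{-(z-y)}\psi'(y)/K$ inside $P$. They are nonnegative and nonincreasing in every coordinate.

Hence $F(x+\Delta)-F(x)$ is nonincreasing in $x$ and nondecreasing in $\Delta\ge0$. When a set grows, its vector $x$ of values increases, while the vector $\Delta$ of marginal gains of a fixed item decreases. The composition is therefore monotone and submodular. Truncation at $1-\delta$ preserves both properties. The same argument applies to $G$.

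(b) This follows from $\psi(y)\le1+\delta-y$ and $y\le1$.

(c) By convexity of $e^{-y}$, we have $\psi(y)\le e^{-y}$. Thus both functions equal $1-\delta$ if $z\ge\ln(1/\delta)$. Otherwise, $\mathbb E[y]=Kz/m\le\delta/2$. The functions agree for $y\le\delta$. Hoeffding's (1963) inequality for sampling without replacement gives $\Pr[y>\delta]\le e^{-\delta^2K/2}$. $\square$

**Theorem 7.** *Consider possibly randomized incremental oracles that succeed with probability at least $1/2$.*

*(a) For fixed $d\ge2$ and $0<\varepsilon<1$, the parameter $(1-\varepsilon)/\rho_{d-1}$ requires $\exp(n^{\Omega(1)})$ queries on trees of depth $d$.*

*(b) On arbitrary trees, polynomially many queries cannot achieve a parameter $o(\log n/\log\log n)$.*

*Proof.* Put $h=d-1$ and $\delta=\varepsilon/(h+2)$. Take a calibrated $m$-ary tree of height $h$. At each inner item $v$, choose a uniformly random set $P_v$ of $K$ children.

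For a leaf $v$, let $f_v(X)=g_v(X)$ be the indicator of $v\in X$. For an inner item, let $f_v=G_{P_v}((f_u)_u)$ and $g_v=G((g_u)_u)$, where $u$ ranges over the children. Let $f$ and $g$ be the functions at the root. Both are valid objectives by Lemma 3(a).

By Lemma 3(b), the $K$-ary bundle that follows the sets $P_v$ has $f$-value at least $1-h\delta$. By (8), its relative gain exceeds $(1-\varepsilon)/W_h$. In contrast, Lemma 2 with $\theta=0$ gives $g(S)/w(S)\le\rho_h/W_h$ for every nonempty bundle $S$.

For a fixed set $X$, apply Lemma 3(c) to the deterministic vector $(g_u(X))_u$ at every inner item. If $G_{P_v}$ and $G$ agree on all these vectors, then $f(X)=g(X)$ by induction. Hence $\Pr[f(X)\ne g(X)]\le ne^{-\delta^2K/2}$.

Fix the random bits of an oracle that makes $Q$ queries, and run it on $g$ with $R=\emptyset$. If $f$ and $g$ agree on all queries and on the output, then the run on $f$ is identical and misses the parameter $(1-\varepsilon)/\rho_h$. Success with probability $1/2$ therefore requires

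$$(Q+1)\,n\,e^{-\delta^2K/2}\ge\tfrac12.$$

For (a), let $K$ tend to infinity, and note that $n=O(K^h)$. For (b), take $\varepsilon=1/2$ and $K=h^5$, and let $h$ tend to infinity. Then $\log n=\Theta(h\log h)$ and $Q\ge2^{\Omega(h^3)}$. By (1), the excluded parameter is at least $h/4=\Omega(\log n/\log\log n)$. $\square$

## 5. A converse for arbitrary families of bundles.

The role of incremental oracles is not particular to forests.

**Definition 7.** *A **bundle system** is a family $\mathcal B$ of nonempty sets with union $E$, together with weights $w(S)\in\{1,\dots,W\}$. It may be given implicitly, by a description of length at least $|E|+\log W$. We write $m\mathcal B$ for $m$ disjoint copies of $\mathcal B$. For an objective on their ground set, $\mathrm{Opt}(D)$ is the largest value of a union of bundles of total weight at most $D$.*

Objectives are again normalized, monotone increasing and submodular, and Definition 2 applies without change.

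**Theorem 8.** *Fix $\alpha\ge1$, $\beta>0$ and a class of bundle systems. Suppose that a deterministic algorithm receives $\mathcal B$ from this class, an objective on $m\mathcal B$ and a capacity $D$. Suppose that, in time polynomial in $m$ and the input length, it returns bundles of total weight at most $\beta D$ whose union has value at least*

$$(1-e^{-\beta/\alpha})\,\mathrm{Opt}(D).$$

*Then, for every $\varepsilon>0$, the class has a deterministic polynomial-time $(1+\varepsilon)\alpha$-approximate incremental oracle.*

*Proof.* Let $f$ be an objective on $E$, and let $R\subseteq E$. Put $M=\max_{e\in E}f(\{e\}|R)$. If $M=0$, every bundle is a correct answer, and we replace $f(\cdot|R)$ by the cardinality function. So assume $M>0$.

Let $O$ be a bundle of maximum relative gain. Then $M/W\le f(O|R)\le|E|M$. Fix a small $\delta$. By trying polynomially many values on geometric grids, we may assume that we know a number $\nu$ and an integer $\omega$ with

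$$\nu\le f(O|R)\le(1+\delta)\nu,\qquad w(O)\le\omega\le(1+\delta)w(O).$$

The oracle will return the bundle of largest relative gain found in any of these trials.

Take $K$ and $m$ as in Lemma 3, and put $D=K\omega$. The query bound $Q$ of the given algorithm is polynomial in $K$ and the input length. We can thus choose a polynomially bounded $K$ with $(Q+1)e^{-\delta^2K/2}<1$.

For a set $X$, let $X_i\subseteq E$ be its part in copy $i$, and put $x_i(X)=\min\{1,f(X_i|R)/\nu\}$. Run the algorithm on the objective $G(x(X))$. Each query can be answered with $m+1$ queries to $f$.

By Lemma 3(c), there is a set $P$ for which $G_P$ and $G$ agree on all queries and on the union $X^*$ of the output. The run on the objective $G_P(x(X))$ is then identical. For that objective, taking $O$ in every copy indexed by $P$ gives $\mathrm{Opt}(D)\ge1-\delta$, by Lemma 3(b). Consequently,

$$\frac1K\sum_ix_i(X^*)\ge z_\delta:=-\ln\big(1-(1-\delta)(1-e^{-\beta/\alpha})\big).$$

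By subadditivity, the gains $f(S|R)$ of the returned bundles sum to at least $z_\delta K\nu$. Their weights sum to at most $\beta K\omega$. One of them therefore satisfies

$$\frac{f(S|R)}{w(S)}\ge\frac{z_\delta}{\beta(1+\delta)^2}\cdot\frac{f(O|R)}{w(O)}.$$

The claim follows because $z_\delta\to\beta/\alpha$ as $\delta\to0$. $\square$

If $W$ is polynomially bounded, we can also take $K\ge W/\delta$, so that every bundle weighs at most $\delta D$. On such instances, the greedy algorithm fills all but a fraction $\delta$ of the capacity. By the argument of Münch and Raach, it achieves the factor $1-e^{-(1-\delta)/\alpha}$. Thus, in the limit of light bundles, no deterministic polynomial-time algorithm beats the greedy algorithm equipped with the best available oracle.

## 6. Conclusion.

Each level of nesting turns an accuracy $\rho$ into $1-e^{-\rho}$, and this loss is unavoidable. A constant number of oracle calls per child suffices to approach it. This determines the approximation thresholds of the group Steiner problem on trees of every fixed height, and of the Steiner tree problem for every fixed hop bound.

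Two questions remain. For forests of arbitrary depth, our results place the best polynomial-time oracle parameter between $\Omega(\log n/\log\log n)$ and $(1+\varepsilon)\log_2(n+1)$. For the group Steiner problem in general graphs, our algorithm loses a logarithmic factor through the tree embedding. It would be interesting to attain the factor of Belgi and Nutov (2026) in nearly linear time.

## References

Badanidiyuru, A. and J. Vondrák (2014). "Fast algorithms for maximizing submodular functions." In: *SODA*.

Belgi, A. and Z. Nutov (2026). "Group Steiner Tree and Directed Submodular Orienteering." arXiv:2612.31745.

Călinescu, G. and A. Zelikovsky (2005). "The polymatroid Steiner problems." In: *Journal of Combinatorial Optimization* 9.

Cellinese, F., G. D'Angelo, G. Monaco, and Y. Velaj (2018). "Generalized budgeted submodular set function maximization." In: *MFCS*.

Charikar, M., C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li (1999). "Approximation algorithms for directed Steiner problems." In: *Journal of Algorithms* 33.

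Chekuri, C., G. Even, and G. Kortsarz (2006). "A greedy approximation algorithm for the group Steiner problem." In: *Discrete Applied Mathematics* 154.

Chekuri, C. and M. Pál (2005). "A recursive greedy algorithm for walks in directed graphs." In: *FOCS*.

Dinur, I. and D. Steurer (2014). "Analytical approach to parallel repetition." In: *STOC*.

Ezra, T., M. Feldman, and M. Schlesinger (2024). "On the (in)approximability of combinatorial contracts." In: *ITCS*. Numbering as in arXiv:2311.18425.

Fakcharoenphol, J., S. Rao, and K. Talwar (2004). "A tight bound on approximating arbitrary metrics by tree metrics." In: *Journal of Computer and System Sciences* 69.

Feige, U. (1998). "A threshold of ln n for approximating set cover." In: *Journal of the ACM* 45.

Feldman, M. (2021). "Guess free maximization of submodular and linear sums." In: *Algorithmica* 83.

Garg, N., G. Konjevod, and R. Ravi (2000). "A polylogarithmic approximation algorithm for the group Steiner tree problem." In: *Journal of Algorithms* 37.

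Goundan, P. R. and A. S. Schulz (2007). "Revisiting the greedy approach to submodular set function maximization." Working paper, MIT.

Halperin, E. and R. Krauthgamer (2003). "Polylogarithmic inapproximability." In: *STOC*.

Harshaw, C., M. Feldman, J. Ward, and A. Karbasi (2019). "Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications." In: *ICML*.

Hoeffding, W. (1963). "Probability inequalities for sums of bounded random variables." In: *Journal of the American Statistical Association* 58.

Kortsarz, G. and D. Peleg (1999). "Approximating the weight of shallow Steiner trees." In: *Discrete Applied Mathematics* 93.

Krishnaswamy, R. and M. Sviridenko (2012). "Inapproximability of the multi-level uncapacitated facility location problem." In: *SODA*.

Mehlhorn, K. (1988). "A faster approximation algorithm for the Steiner problem in graphs." In: *Information Processing Letters* 27.

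Mendel, M. and C. Schwob (2009). "Fast C-K-R partitions of sparse graphs." In: *Chicago Journal of Theoretical Computer Science*.

Mirrokni, V., M. Schapira, and J. Vondrák (2008). "Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions." In: *EC*.

Moshkovitz, D. (2015). "The projection games conjecture and the NP-hardness of ln n-approximating set-cover." In: *Theory of Computing* 11.

Münch, S. and S. Raach. "Greedy Algorithms with Imprecise Oracles for Submodular Knapsack Problems." Preprint, Trier University.

Nikolakaki, S. M., A. Ene, and E. Terzi (2021). "An efficient framework for balancing submodularity and cost." In: *KDD*.

Rohwedder, L. (2026). "Approximating Submodular Orienteering via Rooted Subgraph Decomposition." arXiv:2611.03212.

Rubinstein, A., L. Seeman, and Y. Singer (2015). "Approximability of adaptive seeding under knapsack constraints." In: *EC*.

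Wolsey, L. A. (1982). "An analysis of the greedy algorithm for the submodular set covering problem." In: *Combinatorica* 2.
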